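# An inverse square law for the hybrid projection method, and how the furthest element can destroy it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's parallel hybrid projection method computes several candidates and keeps the one furthest from the current iterate. We ask whether this is at least as fast as working with a single candidate, and show that one redundant strongly monotone operator can square the number of iterations. The reason is that, for a single smooth operator in the plane, the method is typically much faster than the known estimates suggest. Its iterates follow a chaotic map of Boole type, the error is of exact order $n^{-2}$ in probability, and the tolerance $\varepsilon$ is reached after $\varepsilon^{-1/2+o(1)}$ iterations. Choosing the furthest element can suppress this mechanism, and the error is then of exact order $1/n$.

## 1. Introduction

Many methods for variational inequalities and fixed point problems in Hilbert space converge only weakly. A standard remedy, introduced by Haugazeau [10] in 1968, is to project the starting point at each step onto the intersection of two half-spaces containing the solutions. This hybrid step was developed further in [3, 14, 17].

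In 2015, Hieu [11] combined it with the subgradient extragradient method [5, 12] to solve systems of variational inequalities. One candidate is computed for each operator, and only the furthest one enters the hybrid step. He proved strong convergence, without a rate.

The best rates known to us concern Haugazeau's method for convex inequalities. Under a linear metric inequality, Pang [15] obtained $O(1/n)$ for the gap in the squared distance to the starting point and $O(n^{-1/2})$ for the error. He gave a planar example with gap of exact order $1/n$ and suggested that this order is typical. Combettes and Pokutta [7] proved the same upper bounds under Slater's condition.

This paper studies the following question. *If each operator alone already determines the solution, can the furthest candidate be a worse choice than any fixed one?* To answer it, we find the true rate for one operator in the plane. Under a mild condition on the Jacobian, the gap is $n^{-2+o(1)}$ for almost every value of the first two relaxation parameters, all later ones being constant (Theorem 1). For symmetric linear problems the same holds with every parameter constant, for almost all starting points in an open cone (Theorem 2). In contrast, oblique cuts force an error of exact order $1/n$ in any Hilbert space (Theorem 3). These results answer the question affirmatively and also explain Table 2 of [11].

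Studying an algorithm through its renormalized dynamics is the approach of Pronzato, Wynn and Zhigljavsky [16]; see [4] for another chaotic algorithm. For the Frank–Wolfe method on a ball, Halbey et al. [9] observed numerically that intermittent jumps make typical runs much faster than the worst case. Our estimates adapt the Lasota–Yorke inequality [13] and the standard pairs of Chernov and Dolgopyat [6]. The difficulty here is that the essential progress occurs at a singularity of the limiting map, where that map no longer approximates the algorithm.

Section 2 contains definitions and two auxiliary facts. The rates are proved in Section 3 and applied to two examples in Section 4.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For a sequence $\{x_n\}$ converging to $p$, put
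$$e_n=\|x_0-p\|^2-\|x_0-x_n\|^2,\qquad n(\varepsilon)=\min\{n\ge1:\|x_n-p\|\le\varepsilon\}.$$
A family of positive random variables $Z_i$ is *tight in* $(0,\infty)$ if $\sup_i\mathbb P(Z_i\notin[1/R,R])\to0$ as $R\to\infty$.

**Definition 1.** A sequence $\{x_n\}$ depending on a random parameter obeys the *inverse square law* if

- (a) the families $\{n^2\|x_n-p\|\}_{n\ge1}$ and $\{\sqrt\varepsilon\,n(\varepsilon)\}_{0<\varepsilon<1}$ are tight in $(0,\infty)$;
- (b) almost surely, $e_n=n^{-2+o(1)}$ and $n(\varepsilon)=\varepsilon^{-1/2+o(1)}$;
- (c) almost surely, $\limsup_n\log\|x_n-p\|/\log n=-1$.

Thus the error is usually of order $n^{-2}$, with rare bursts of size $n^{-1+o(1)}$. The law is unaffected by shifting the index and inserting finitely many terms different from $p$ after $x_0$.

**Lemma 1** [12], [11, Lemma 5]. *Let $A:H\to H$ be monotone and $L$-Lipschitz, $Ap=0$ and $0<\lambda<1/L$. The extragradient map $Sx=x-\lambda A(x-\lambda Ax)$ satisfies*
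$$\|Sx-p\|^2\le\|x-p\|^2-(1-\lambda L)\lambda^2\|Ax\|^2 .$$

The next maps are classical relatives of Boole's transformation $t-1/t$ [1]. We prove the form of expansion that we need.

**Lemma 2.** *Let $q>0$ be a quadratic polynomial with leading coefficient $1-\mu\in(0,1)$, and let $f(t)=t-q(t)/t$. There are $\beta\in(0,1)$ and $\Lambda>1$ such that the bounded function $\psi(t)=\int_0^tq^{-(1+\beta)/2}$ satisfies $(\psi\circ f)'\ge\Lambda^3\psi'$ for $t\neq0$. Moreover, $\mu^{-\beta}\ge\Lambda^3$, and the iterated preimages of $0$ are dense in $\mathbb R$.*

*Proof.* Taylor's formula gives $q(f)/q=f'-\mu q/t^2$. Hence
$$\frac{f'q}{q(f)}=1+\frac{\mu q^2}{t^2q(f)}\ge1+c,$$
because $q^2$ and $t^2q(f)$ are positive polynomials of degree four. Also $\inf q(f)/q>0$. The ratio $(\psi\circ f)'/\psi'$ is the displayed expression times $(q(f)/q)^{(1-\beta)/2}$, so it suffices to take $\beta$ close to $1$. Letting $t\to\infty$ gives $\mu^{-\beta}\ge\Lambda^3$. If no iterate of an interval contained $0$, the $\psi$-lengths of its iterates would be unbounded, which is impossible. ∎

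## 3. Main results

We consider the following algorithm for mappings $S_1,\dots,S_N:H\to H$.

**Algorithm 1.** Choose $x_0\in H$ and $\alpha_n\in[0,1)$ with $\limsup\alpha_n<1$.

**Step 1.** Compute $S_ix_n$, $i=1,\dots,N$, and let $\bar z_n$ be one that is furthest from $x_n$.

**Step 2.** Put $u_n=\alpha_nx_n+(1-\alpha_n)\bar z_n$ and $g_n=x_n-u_n$.

**Step 3.** Compute $x_{n+1}=P_{C_n\cap Q_n}x_0$, where
$$C_n=\{v:\|u_n-v\|\le\|x_n-v\|\},\qquad Q_n=\{v:\langle v-x_n,x_n-x_0\rangle\ge0\}.$$

If the $S_i$ are subgradient extragradient maps, this is Algorithm 2 of [11] for a system of variational inequalities. If they are nonexpansive, it is the same algorithm for a common fixed point problem, with $\beta_n=0$.

**Lemma 3.** *Suppose that $x_0\ne p$ and that $\|u_n-p\|<\|x_n-p\|$ whenever $x_n\ne p$. Then $h_n:=\langle x_0-x_n,x_n-p\rangle>0$ for $n\ge1$, and*
$$e_n=\|x_n-p\|^2+2h_n\le2\|x_0-p\|\,\|x_n-p\|,\qquad e_n-e_{n+1}\ge\|x_{n+1}-x_n\|^2\ge\tfrac14\|g_n\|^2. \tag{1}$$
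*In particular, $x_n\neq p$ for all $n$, and $g_n\to0$.*

*Proof.* Suppose that $x_n\ne p$ and $h_n\ge0$, as is true for $n=0$. Then $p\in Q_n\cap\operatorname{int}C_n$. The optimality conditions give $x_0-x_{n+1}=\lambda_1g_n+\lambda_2(x_0-x_n)$ with $\lambda_1,\lambda_2\ge0$. Here $\lambda_1>0$, since $P_{Q_n}x_0=x_n\notin C_n$. Taking the inner product with $x_{n+1}-p$ and using complementarity gives $h_{n+1}>0$. The relations (1) follow by expanding squares, since $x_{n+1}\in Q_n\cap C_n$ and $\operatorname{dist}(x_n,C_n)=\|g_n\|/2$. ∎

We now take $H=\mathbb R^2$, $N=1$ and a constant relaxation parameter. After a similarity, $p=0$ and $x_0=(1,0)$. In order to vary the starting point later, we let the vector $g=g_a(x)$ of Step 2 depend on a real parameter $a$. We assume that $g$ is $C^\infty$ near $(x,a)=(0,0)$ and that $g_a(0)=0$. At $a=0$, the matrix $M=(m_{ij})=g_a'(0)$ is required to satisfy the following condition.

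**(A)** Either $M$ is invertible and $\|Mv\|^2\le\frac43\langle Mv,v\rangle$ for all $v$, or $M$ is a multiple of a rotation and $\|I-M\|<1$.

In both cases $0<\|Mv\|^2<2\langle Mv,v\rangle$ for $v\ne0$. Define the following functions of $a$:
$$\mu=1-\frac{m_{12}^2+m_{22}^2}{2m_{22}},\qquad\nu=\frac{1-\mu}{1+\mu},\qquad\gamma=\frac{\det M}{2m_{22}},\qquad b=\frac{\gamma^2}{2m_{22}}.$$
The vector $v_0=(\frac12,-\frac{m_{21}}{2m_{22}})$ satisfies $Mv_0=(\gamma,0)$. Testing with $(0,1)$ and $v_0$ gives $\mu,\nu,\gamma\in(0,1)$. In the first case of (A) it also gives $\gamma\le2/3$, while in the second case $\gamma=1-\mu$. In either case, for small $a$,
$$(1-\nu)\gamma<2(1-\gamma). \tag{2}$$

Write $x=(s,y)$ and $e=2s-\|x\|^2$. For a small $\varepsilon_0>0$, we work with $|a|\le\varepsilon_0$ in the set
$$\Omega=\{x:\|x\|^2\le s,\ 0<e\le\varepsilon_0^2\}.$$
There $\|x\|^2\le s\le e\le2s$. By the proof of Lemma 3, one step $x\mapsto x_+$ of the algorithm maps $\Omega$ into itself.

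Put $d=x_0-x$, $d^\perp=(y,1-s)$, $\Pi=\langle g,d\rangle$ and $\Delta=\langle g,d^\perp\rangle$, so that $\Pi^2+\Delta^2=\|g\|^2(1-e)$. The projection of $x_0$ onto $C_n$ lies in $Q_n$ exactly when $2\Delta^2\le\Pi\|g\|^2$. We call the set of such $x$ the *window*. In the window,
$$x_+=x_0-\frac{\Pi+\|g\|^2/2}{\|g\|^2}\,g,\qquad e_+=e-\Pi+\frac{\Delta^2}{\|g\|^2}-\frac{\|g\|^2}4. \tag{3}$$
Outside it both constraints are active, and
$$x_+=x+\tau d^\perp,\qquad\tau=-\frac{\|g\|^2}{2\Delta},\qquad e_+=e-\tau^2(1-e). \tag{4}$$

We introduce the coordinates
$$r=\sqrt{e-\nu y^2},\qquad\ell=\log r,\qquad T=y/r^2 .$$
Since $s=(e+y^2)/(1+\sqrt{1-e-y^2})$, the vector $x/r^2$ is a smooth function of $(T,r^2,a)$ for bounded $T$, and equals $(\frac12,T)$ at $r=0$. Hence $g/r^2$, $\Pi/r^2$ and $\Delta/r^2$ are smooth too. At $r=0$ they equal $M(\frac12,T)$ and its two components.

By the implicit function theorem, $\Delta/r^2$ vanishes on a smooth graph $T=T_0(r^2,a)$. We set $t=T-T_0(r^2,a)$. On $\Omega$,
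$$r^2\asymp e,\qquad\|x\|\asymp r^2(1+|t|),\qquad r|t|\le C. \tag{5}$$
Finally, let
$$q_a(t)=\frac{\|M(v_0+(0,t))\|^2}{2m_{22}},\qquad f_a(t)=t-\frac{q_a(t)}t .$$
The polynomial $q_a$ has leading coefficient $1-\mu$, and $q_a(0)=b$. We apply Lemma 2 to $q=q_0$ and $f=f_0$.

In the next lemma, $\varphi$ denotes various smooth functions of the indicated variables, which range over compact sets.

**Lemma 4.** *Let $\Theta$ be large and then $\varepsilon_0$ small. The window has the form $t^2\le r^2w(t,r,a)$ with $|t|\le1/\Theta$, where $w$ is smooth and $w(0,0,a)=2b^2/\gamma$. The step has the following forms.*

(i) *On any fixed compact subset of $\{t\ne0\}$, in the variables $(t,r,a)$,*
$$t_+=f_a(t)+r\varphi,\qquad\ell_+=\ell+r\varphi.$$

(ii) *For $|t|\ge\Theta$, in the variables $(u,\rho,a)=(1/t,rt,a)$,*
$$t_+=\mu t+\varphi,\qquad\ell_+=\ell+r\varphi.$$

(iii) *For $|t|\le1/\Theta$ outside the window, in the variables $(t,\rho,a)$ with $\rho=br/t$,*
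$$t_+=-\frac b{t\,(1-(1+\nu)\rho^2)}+\varphi,\qquad\ell_+=\ell+\rho^2\varphi,\qquad(1+\nu)\rho^2\le1-c.$$

(iv) *In the window, in the variables $(r,\rho,a)$ with $\rho=\gamma t/(2br)$,*
$$y_+=r(-\rho+r\varphi),\qquad e_+=r^2(1-\gamma+\rho^2+r\varphi)\le(1-c)e.$$
*Moreover, $\ell_+=\ell+\varphi$ and $t_+=\Phi(r,\rho,a)/r$, where $\Phi$ is smooth and $|\Phi_\rho|\ge c$.*

*Proof.* For bounded $t$ we have $\Delta=r^2t(m_{22}+r^2\varphi)$. This gives the inequality describing the window, and also $\tau=-r^2(q_a(t)+r^2\varphi)/t$. Outside the window, (4) yields
$$y_+=y+\tau(1-s),\qquad r_+^2=r^2-\tau^2(1-e)-\nu(y_+^2-y^2). \tag{6}$$
Statement (i) follows at once.

In case (ii), $r=\rho u$, $y=r\rho(1+u\varphi)$ and $x=y\,(u\varphi,1)$. Thus $\Delta=y(m_{22}+u\varphi)$ and $\Pi\|g\|^2=O(|y|^3)$, so $x$ is outside the window. Further, $\tau=y(\mu-1+u\varphi)$ and $y_+=y(\mu+u\varphi)$. Since $(1-\mu)^2=\nu(1-\mu^2)$, the leading terms in (6) cancel; this is the purpose of $\nu$. We obtain $r_+^2=r^2+y^2u\varphi=r^2(1+r\varphi)$, and (ii) follows.

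In case (iii), $y=r\rho t\varphi$ and $\tau=r\rho(-1+t\varphi)$. By (6),
$$y_+=r\rho(-1+t\varphi),\qquad r_+^2=r^2\big(1-\rho^2(1+\nu+t\varphi)\big).$$
Outside the window $\rho^2\le\gamma/2+O(|t|+r)$, and $(1+\nu)\gamma/2<1$. This proves (iii).

In case (iv), $\rho^2\le\gamma/2+O(r)$. Both $\Pi$ and $\|g\|$ have the form $r^2(\gamma+r\varphi)$. Both $\Delta$ and the second component of $g$ have the form $r^3(\gamma\rho+r\varphi)$. Substitution in (3) gives the formulas for $y_+$, $e_+$ and $\ell_+$, together with
$$\Phi(0,\rho,a)=-\frac{\rho}{1-\gamma+(1-\nu)\rho^2}.$$
By (2), the derivative of this function does not vanish for $\rho^2\le\gamma/2$. ∎

Next we follow curves of iterates. For a constant $c_1\ge1$, put $\omega=q^{\beta/2}+c_1$ and $d\xi=\omega\,d\psi$, and write $\partial=d/d\xi$. Then $\omega\asymp(1+|t|)^\beta$ and $\xi'(t)\asymp(1+|t|)^{-1}$. The functions $\partial\log\omega$ and $\partial\log\xi'$ are bounded. Let $\Gamma\ge1$ be larger than both bounds.

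A smooth curve $a\mapsto x(a)\in\Omega$, defined on a compact subinterval of $[-\varepsilon_0,\varepsilon_0]$, is *admissible* if $dt/da\ne0$ and, along the curve,
$$|\partial\ell|\le\Gamma,\qquad|\partial^2\ell|\le\Gamma^2,\qquad\big|\partial\log|\partial a|\big|\le\Gamma,\qquad|da/d\psi|\le\varepsilon_0. \tag{7}$$

**Lemma 5.** *The constants $\Theta,c_1,\Gamma$ can be chosen so that the following holds for all small $\varepsilon_0$. The ends of the window cut an admissible curve into at most three arcs, and the image of each arc is admissible. On each arc, $J=|d\psi(t_+)/d\psi(t)|$ satisfies*
$$J\ge\Lambda^2,\qquad\text{and}\qquad J\ge3\Lambda^2\ \text{ for }|t|\le1/\Theta. \tag{8}$$

*Proof.* The constants are chosen in the order $\Theta,c_1,\Gamma,\varepsilon_0$. We write $O_\Gamma$ for bounds that may depend on the first three. Near $t=0$, the $t$-derivative of $r\sqrt w$ along the curve is $O_\Gamma(r)$. So the window meets the curve in an interval, possibly empty.

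Put $\tilde J=|d\xi(t_+)/d\xi(t)|=J\omega(t_+)/\omega(t)$. We prove (8) together with
$$Jq(t_+)^{\beta/2}\ge q(t)^{\beta/2}-C, \tag{9}$$
$$|\partial\log\tilde J|+|\partial(\ell_+-\ell)|\le C\tilde J/\omega,\qquad|\partial^2(\ell_+-\ell)|\le C\tilde J^2/\omega. \tag{10}$$
The $O_\Gamma$ terms will be absorbed by decreasing $\varepsilon_0$. Thus the constant in (9) is independent of $c_1$ and $\Gamma$, and the one in (10) is independent of $\Gamma$. Inequality (9) is trivial for bounded $t$. Below, $D=t\,d/dt$ along the curve and $j=1,2$.

*Case $|t|\ge\Theta$.* By (7),
$$D^jr=O_\Gamma(r),\qquad D^j\rho=O_\Gamma(|\rho|),\qquad D^ja=O_\Gamma(\varepsilon_0|u|^\beta).$$
Also $u\rho=r\le C\varepsilon_0^{1-\beta}|u|^\beta$. Differentiating $\log|t_+|=\log|t|+\log\mu+u\varphi$ and $\ell_+-\ell=r\varphi$, we find that
$$D\log|t_+|-1,\qquad D^2\log|t_+|,\qquad D^j(\ell_+-\ell)$$
are all $O(|u|^\beta)$. Hence $J=\mu^{-\beta}(1+O(|u|^\beta))$, which gives (9) and, for large $\Theta$, (8). The function $|t|\xi'(t)$ is bounded above and below, and its $D$-derivative is $O(|u|^\beta)$. This gives (10).

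*Case $|t|\le1/\Theta$, outside the window.* Here $D^j\rho=(-1)^j\rho+O_\Gamma(r)$ and $D^ja=O_\Gamma(\varepsilon_0)$. By Lemma 4(iii),
$$D\log|t_+|=-1-\frac{2(1+\nu)\rho^2}{1-(1+\nu)\rho^2}+O(|t|)+O_\Gamma(\varepsilon_0),$$
while $D^2\log|t_+|$ and $D^j(\ell_+-\ell)$ are bounded. Since $|t_+|\asymp1/|t|$, we obtain $J\asymp|t|^{\beta-1}$ and $\tilde J\asymp1/|t|$. These imply (10) and, for large $\Theta$, (8).

*Case of the window.* Here $d\rho/dt\asymp1/r$ and $d^2\rho/dt^2=O_\Gamma(1/r)$. By Lemma 4(iv),
$$|t_+|\le\frac Cr,\qquad\Big|\frac{dt_+}{dt}\Big|\asymp r^{-2},\qquad\Big|\frac{d^2t_+}{dt^2}\Big|\le Cr^{-3},\qquad\Big|\frac{d^j(\ell_+-\ell)}{dt^j}\Big|\le Cr^{-j}.$$
Hence $J\ge cr^{\beta-1}$, $\tilde J\ge c/r$ and $|\partial\log\tilde J|\le C(1/r+\tilde J)$. Again (8) and (10) follow.

*Case $1/\Theta<|t|<\Theta$.* By Lemma 4(i), the functions $t_+-f(t)$ and $\ell_+-\ell$ are $O_\Gamma(\varepsilon_0)$ in the $C^2$ norm. This gives (10), and Lemma 2 gives (8).

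Now choose $c_1$ with $(\Lambda^2-1)c_1\ge C+1$, where $C$ is the constant in (9). Then $J\omega(t_+)\ge\omega(t)+1$, so $1/\tilde J\le1-1/(2\omega)$. On the image curve, the derivative is $\partial_+=\pm\tilde J^{-1}\partial$. By (7) and (10),
$$|\partial_+\ell_+|,\ \big|\partial_+\log|\partial_+a|\big|\le\Gamma-\frac\Gamma{2\omega}+\frac C\omega,\qquad|\partial_+^2\ell_+|\le\Gamma^2-\frac{\Gamma^2}{2\omega}+\frac{C(1+|\partial_+\ell_+|)}\omega .$$
Thus the first three conditions of (7) persist if $\Gamma\ge4C$. The last one persists because $J\ge1$. ∎

Let $x_1=x(a)$ run over an admissible curve, with $a$ uniformly distributed, and let $x_{n+1}=(x_n)_+$. We define successively finer finite partitions of the parameter interval into *pieces*. First we cut the curve into parts of $\xi$-length at most $\delta$. At each step we cut every piece at the ends of the window and apply the algorithm. We then divide each image longer than $\delta$ into parts with $\xi$-lengths in $[\delta/2,\delta]$. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the piece at time $n$.

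On a piece, the density of $\psi(t_n)$ is proportional to $\omega|\partial a|$. We fix $\delta\le1$ so small that this density varies by a factor of at most $\Lambda$, and that every piece meeting the window lies in $|t|\le1/\Theta$. The quantities $r_n$, $e_n$ and $\|x_n\|$ vary by bounded factors on each piece. Let $V_n$ be the reciprocal of the $\psi$-length of the piece, and let $Y_n=\mathbb E_n|t_n|^\beta$. The conditional density of $t_n$ is at most $CV_n$.

**Lemma 6.** *There are constants $c_2,c_3>0$, $\theta\in(0,1)$ and $k_0\in\mathbb N$ such that the following hold for small $\varepsilon_0$.*

(i) *The variables $U_n=V_n+c_2Y_n$ satisfy $\mathbb E_nU_{n+1}\le\theta U_n+c_3$.*

(ii) *Let $G_n=\{U_n\le2(c_3+1)/(1-\theta)\}$. Let $B_n$ be the event that, for some $1\le k\le k_0$,*
$$e_{n+k}\le(1-c)e_n\quad\text{and}\quad\|x_{n+k}\|^2\ge c\,e_{n+k}.$$
*Then $\mathbb P_n(B_n)\ge c\sqrt{e_n}$ on $G_n$.*

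*Proof.* (i) An arc of $\psi$-length $l$ in the current piece has conditional probability at most $\Lambda lV_n$. Its image has $\psi$-length at least $l\min J$. By (8), the undivided images therefore contribute at most $V_n/\Lambda$ in total to $\mathbb E_nV_{n+1}$. On the divided images, $V_{n+1}\le C(1+|t_{n+1}|^\beta)$. Thus
$$\mathbb E_nV_{n+1}\le V_n/\Lambda+C+C\,\mathbb E_nY_{n+1}.$$

In all cases of Lemma 4, $|t_+|\le\mu|t|+C+C/|t|$. The density bound gives $\mathbb E_n|t_n|^{-\beta}\le CV_n^\beta$. Hence, for some $\theta'<1$,
$$\mathbb E_nY_{n+1}\le\theta'Y_n+C+CV_n^\beta .$$
Taking $c_2$ large and using $\beta<1$ proves (i). The constants do not depend on $\varepsilon_0$.

(ii) On $G_n$, the $t$-range of the piece has length at least $c$ and lies in a fixed bounded interval. The conditional density of $t_n$ is bounded below there.

By Lemma 2, there is a finite family of compact intervals with two properties. Every such $t$-range contains one of them. Each of them is mapped by some $f^k$, $0\le k<k_0$, onto a neighbourhood of $0$, while its earlier images avoid $0$.

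On such an interval, Lemma 4(i) shows that $r_{n+k}\asymp r_n$ and that $t_{n+k}$ is $C^1$-close to $f^k(t_n)$, provided $\varepsilon_0$ is small. So, with conditional probability at least $cr_n$, the point $x_{n+k}$ lies in the part of the window where $\rho^2\ge\gamma/4$. By Lemma 4(iv), $B_n$ then occurs. ∎

**Lemma 7.** *The sequence started on an admissible curve obeys the inverse square law.*

*Proof.* Constants may now depend on the curve. By Lemma 6(i), $\sup_n\mathbb EU_n<\infty$. In particular, (5) shows that $\{\|x_n\|/e_n\}$ is tight in $(0,\infty)$.

*Lower bound for the error.* In all cases of Lemma 4,
$$\Big|\frac1{r_+}-\frac1r\Big|\le C+\frac{Cr}{r^2+t^2}.$$
Since $\int_{\mathbb R}r(r^2+t^2)^{-1}dt=\pi$ for fixed $r$, the density bound gives $\mathbb E_n|r_{n+1}^{-1}-r_n^{-1}|\le C(1+V_n)$. Therefore
$$\mathbb E\,e_n^{-1/2}\le Cn. \tag{11}$$

*Upper bound for the error.* Fix $R\ge1$. Let $\sigma$ be the first $n$ such that $G_n$ occurs and $e_n\le R^{-2}$ on the whole piece. Put $X_n=\min\{e_n^{-1/2},c_4R\}$ with a large constant $c_4$. This sequence is nondecreasing.

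On $G_n\cap\{n<\sigma\}$ we have $e_n^{-1/2}\le CR$. Hence Lemma 6(ii) gives $\mathbb E_n(X_{n+k_0}-X_n)\ge c$ on this event. Summing over $n$,
$$\sum_n\mathbb P(G_n\cap\{n<\sigma\})\le CR .$$
Lemma 6(i) also gives $\mathbb E_nU_{n+1}\le U_n-1+(c_3+1)\mathbf 1_{G_n}$. Summing this over $n<\min(\sigma,m)$ and letting $m\to\infty$, we get $\mathbb E\sigma\le CR$. Since $\|x_\sigma\|\le CR^{-2}$, it follows that
$$\mathbb E\,n(\varepsilon)\le C\varepsilon^{-1/2}. \tag{12}$$

By (1), $n(\varepsilon)\le n$ implies $e_n\le2\varepsilon$. So (11), (12) and Markov's inequality yield
$$\mathbb P(n(\varepsilon)\le n)\le\mathbb P(e_n\le2\varepsilon)\le Cn\sqrt\varepsilon,\qquad\mathbb P(e_n>2\varepsilon)\le\mathbb P(n(\varepsilon)>n)\le\frac C{n\sqrt\varepsilon}.$$
This proves (a). Statement (b) follows from the Borel–Cantelli lemma along dyadic values, since $e_n$ and $n(\varepsilon)$ are monotone.

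*Bursts.* Condition on any piece. By Lemma 6(i) and (11), for a suitable $c'>0$ the events $G_n\cap\{\sqrt{e_n}\ge c'/n\}$ eventually have conditional probability at least $1/3$. Apply the reverse Fatou lemma to the averages of their indicators with weights $1/n$. It shows that $\sum_n\sqrt{e_n}\,\mathbf 1_{G_n}=\infty$ with conditional probability at least $1/3$. By Lévy's zero–one law [8], this series diverges almost surely.

Enlarge $B_n$ to the union of the pieces at time $n+k_0$ that meet it. The inequality $\|x_{n+k}\|^2\ge ce_{n+k}$ survives with a smaller $c$. The conditional Borel–Cantelli lemma [8], applied to each residue class modulo $k_0$, now gives $\|x_n\|^2\ge ce_n$ infinitely often, almost surely. As $\|x_n\|^2\le e_n$ always, (c) follows from (b). ∎

**Theorem 1.** *Let $S:\mathbb R^2\to\mathbb R^2$ be real analytic, with $Sp=p$ and $\|Sx-p\|<\|x-p\|$ for $x\ne p$. Let $\alpha\in[0,1)$, and suppose that $M=(1-\alpha)(I-S'(p))$ satisfies* (A). *Let $x_0\neq p$, and suppose that $S$ does not map the line through $x_0$ and $p$ into itself.*

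*Run Algorithm 1 with the single mapping $S$, with $(\alpha_0,\alpha_1)$ uniformly distributed on $(0,1)^2$ and $\alpha_n=\alpha$ for $n\ge2$. Then $\{x_n\}$ obeys the inverse square law.*

*Proof.* Take $g_a=(1-\alpha)(I-S)$ for all $a$. A compact segment $r=\mathrm{const}$ in $\Omega$ is admissible when it is parametrized by a small multiple of $\psi(t)$. Countably many $(t,r)$-rectangles cover $\Omega$ up to a null set. By Lemma 7, Fubini's theorem and dominated convergence, the law holds whenever the iteration is started from a point of $\Omega$ with an absolutely continuous distribution.

By Lemma 3, $\{x_n\}$ is bounded and $x_n-Sx_n\to0$. Hence $x_n\to p$, and the iterates enter $\Omega$ in finite time. After conditioning on the first $n\ge2$ with $x_n\in\Omega$, it remains to show that each $x_n$, $n\ge2$, has an absolutely continuous distribution.

Put $z=x_0-Sx_0$. Then $x_1=x_0-\frac12(1-\alpha_0)z$. The function $\alpha_0\mapsto\langle x_1-Sx_1,z^\perp\rangle$ is analytic on $\mathbb R$ and vanishes at $\alpha_0=1$. If it vanished identically, the line $x_0+\mathbb Rz$ would be invariant. Its point nearest to $p$ would then be $p$ itself, contrary to the hypothesis. So, for almost every $\alpha_0$, we have $\Delta\ne0$ at $x_1$, and the direction of $x_1-Sx_1$ has nonzero derivative.

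In formula (4), $\alpha_0$ determines the component of $x_2$ along $z$, and the other component is a nonconstant affine function of $\alpha_1$. In formula (3), $\alpha_0$ determines the direction of $x_2-x_0$, and its length is a nonconstant affine function of $\alpha_1$. In both cases the Jacobian of $(\alpha_0,\alpha_1)\mapsto x_2$ is nonzero almost everywhere. Thus $x_2$ has a density.

Finally, the Jacobians of the maps $x\mapsto x_+$ in (3) and (4) are quotients of functions analytic on $\mathbb R^2$. Neither vanishes identically. Indeed, in Lemma 4(i) the map $(t,\ell)\mapsto(t_+,\ell_+)$ has Jacobian $f'(t)+O(r)$. In Lemma 4(iv) the map $(\rho,r)\mapsto(y_+,e_+)$ has Jacobian $-2(1-\gamma)r^2+O(r^3)$ at $\rho=0$. So both maps are local diffeomorphisms off a null set, and every step preserves absolute continuity. ∎

**Corollary 1.** *Let $A:\mathbb R^2\to\mathbb R^2$ be real analytic, monotone and $L$-Lipschitz, with $Ap=0$ and $A'(p)$ invertible. Let $0<\lambda<1/L$. Suppose that $A'(p)$ is a normal matrix or that $(1-\alpha)(1+\lambda L)\le4/3$. Then Theorem 1 applies to the extragradient map of $A$, for every $x_0\ne p$ that is not on an invariant line through $p$.*

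*Proof.* The zero set of $A$ is convex and $p$ is isolated in it, so it equals $\{p\}$. Lemma 1 then gives the strict inequality required of $S$.

With $B=\lambda A'(p)$ we have $M=(1-\alpha)B(I-B)$, so $(1-\alpha)M^{-1}=B^{-1}+(I-B)^{-1}$. The first summand is monotone, and $\langle(I-B)^{-1}v,v\rangle\ge\|v\|^2/(1+\|B\|)$. Therefore
$$\|Mv\|^2\le(1-\alpha)(1+\lambda L)\langle Mv,v\rangle .$$
This proves (A) under the second hypothesis, and it gives $\|I-M\|<1$ in general. A normal $2\times2$ matrix $B$ is either symmetric or a multiple of a rotation. In the first case $0<M\le\frac14I$, and in the second $M$ is a multiple of a rotation. ∎

The law also occurs when no relaxation parameter is perturbed.

**Theorem 2.** *Let $N=1$ and $\alpha_n=\alpha$ for all $n$. Let $S$ be a symmetric $2\times2$ matrix such that $M=(1-\alpha)(I-S)$ has eigenvalues $0<m_1<m_2\le4/3$. Let $a$ be the oriented angle from an eigenvector for $m_1$ to $x_0$. There is $a_*>0$ such that $\{x_n\}$ obeys the inverse square law when $\|x_0\|>0$ is fixed and $a$ is uniformly distributed on $[-a_*,a_*]$.*

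*Proof.* After normalization, $g_a=R_{-a}\operatorname{diag}(m_1,m_2)R_a$, where $R_a$ is the rotation by $a$. By Lemma 7, it suffices to find one $n$ for which the curve $a\mapsto x_n(a)$ is admissible near $a=0$.

At $a=0$ we have $x_n=(\varrho^n,0)$ with $\varrho=1-m_1/2$. For $n\ge1$ this point is interior to the window. Thus, for fixed $n$ and small $a$, the first $n$ steps follow (3). By reflection symmetry, $y_n$ and $t_n$ are odd in $a$, and $\ell_n$ is even.

Let a dot denote $d/da$ at $0$. Put $\kappa=m_2/m_1>1$ and $\zeta_n=\kappa-1+\kappa\varrho^{-n}\dot y_n$. The second component of $g_a(x_n)$ has derivative $m_1\varrho^n\zeta_n$. Hence (3) gives $\dot y_{n+1}=-(1-\varrho^{n+1})\zeta_n$, that is,
$$\zeta_{n+1}=\kappa-1+\kappa(1-\varrho^{-n-1})\zeta_n,\qquad\zeta_0=\kappa-1 .$$
Put $Z_n=\prod_{j=1}^n\kappa(1-\varrho^{-j})$. By Euler's identity [2, Corollary 2.2],
$$\frac{\zeta_n}{(\kappa-1)Z_n}=\sum_{j=0}^n\frac{(-1/\kappa)^j\varrho^{j(j+1)/2}}{(1-\varrho)\cdots(1-\varrho^j)}\longrightarrow\prod_{j\ge1}\Big(1-\frac{\varrho^j}\kappa\Big)>0 .$$
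So $|\zeta_n|\to\infty$. Since $r_n^2\asymp\varrho^n$ and $\dot t_n=\dot y_n/r_n^2+O(1)$, we get $|\dot t_n|\to\infty$.

Consequently $da/dt_n\to0$ at $a=0$, while $d\ell_n/dt_n=d^2a/dt_n^2=0$ there by parity. For $F_n=|d^2\ell_n/dt_n^2|$ at $a=0$, Lemma 4(iv) gives $F_{n+1}\le Cr_n^4(F_n+r_n^{-2})$ for large $n$. Hence $F_n\to0$. For large $n$, all inequalities in (7) therefore hold strictly at $a=0$, and so they hold on an interval around $0$. ∎

The speed in Theorems 1 and 2 comes from cuts whose normal is almost parallel to $x_0-p$. The next theorem shows what happens without them.

**Theorem 3.** *Let $H$ and $N$ be arbitrary, and let the hypotheses of Lemma 3 hold. Suppose that, for large $n$, $\|g_n\|\ge c\|x_n-p\|$ and the angle between $g_n$ and $x_0-p$ is at least $c$. Then $\|x_n-p\|\asymp1/n$, and hence $n(\varepsilon)\asymp1/\varepsilon$ as $\varepsilon\to0$.*

*Proof.* By Lemma 3, $x_n\to p$. Put $\eta_n=\|x_n-p\|$ and $\delta_n=\|x_{n+1}-x_n\|$, and let $n$ be large.

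If $x_{n+1}$ were interior to $Q_n$, then $x_0-x_{n+1}$ would be a positive multiple of $g_n$, contrary to the angle condition. So $x_{n+1}$ lies on the boundary hyperplane $H_n$ of $Q_n$. By Pythagoras' theorem, $x_{n+1}=P_{C_n\cap H_n}x_n$ and $e_n-e_{n+1}=\delta_n^2$.

Let $\hat d$ and $\hat g$ be the unit vectors along $x_0-x_n$ and $g_n$. The point
$$p_n=p+\frac{h_n}{\|x_0-x_n\|}\cdot\frac{\hat d-\hat g}{1-\langle\hat d,\hat g\rangle}$$
lies in $H_n$. It also lies in $C_n$, because $\langle p_n-p,\hat g\rangle<0$. Moreover, $\|p_n-p\|\le Ch_n\le C\eta_n$. Hence
$$c\eta_n\le\delta_n\le\|x_n-p_n\|\le C\eta_n .$$
The projection inequality $\langle x_n-x_{n+1},x_{n+1}-p_n\rangle\ge0$ gives
$$\eta_n^2-\eta_{n+1}^2\ge\delta_n^2-Ch_n\delta_n .$$
Since $\delta_n\asymp\eta_n$, this implies $\eta_{n+1}\le(1-c)\eta_n+Ch_n$. Since $e_n=\eta_n^2+2h_n$, it also implies $h_{n+1}\ge(1-C\delta_n)h_n$.

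As $h_n>0$ and $\delta_n\to0$, these two inequalities show that $\eta_n/h_n$ is bounded. Thus $\delta_n\asymp\eta_n\asymp e_n$. It follows that $1/e_{n+1}-1/e_n\asymp1$, which proves the theorem. ∎

**Remark 1.** We note the scope of these results.

- The line condition in Theorem 1 is necessary. On an invariant line, $x_{n+1}=(x_n+u_n)/2$ and the convergence is linear.
- Theorem 1 applies in any Hilbert space when $x_0$ and $p$ lie in an invariant plane on which its hypotheses hold. An example is the operator $A(u,v)=(v,-u)$ of the game $\min_u\max_v\langle u,v\rangle$, with any $x_0\ne0$ and $0<\lambda<1$.
- We have not determined the typical rate for general problems in dimension three or more. Nor do we know whether the cone in Theorem 2 can be replaced by the whole plane.

## 4. Examples

*Example 1 (a redundant operator squares the iteration count).* Fix $0<\eta<1/5$ and let
$$A_1=\operatorname{diag}(\eta,1),\qquad A_2=R_{\pi/4}A_1R_{-\pi/4}.$$
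Consider the two unconstrained variational inequalities for these operators, with $\lambda=1/2$. Both operators are strongly monotone, and each problem has the unique solution $0$. The extragradient maps satisfy
$$I-S_1=\tfrac14\operatorname{diag}(\eta(2-\eta),1),\qquad I-S_2=R_{\pi/4}(I-S_1)R_{-\pi/4}.$$

Let $E_i$ be the eigenline of $A_i$ for the eigenvalue $\eta$. Step 1 can select the index $i$ only if $x_n$ is at least as far from $E_i$ as from the other line. Then $x_n$ makes an angle of at least $\pi/8$ with $E_i$. Since $\eta(2-\eta)\cot(\pi/8)<5\eta$, the vector $g_n$ makes an angle of less than $\arctan5\eta$ with $E_i^\perp$.

Let $x_0\notin E_1\cup E_2$ make an angle greater than $\arctan5\eta$ with both $E_1^\perp$ and $E_2^\perp$. The proportion of such directions tends to $1$ as $\eta\to0$. Corollary 1 and Theorem 3 give, for almost every $(\alpha_0,\alpha_1)$ and with $\alpha_n=0$ for $n\ge2$:

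| Operators used | Iterations $n(\varepsilon)$ |
|---|---|
| $A_1$ alone | $\varepsilon^{-1/2+o(1)}$ |
| $A_2$ alone | $\varepsilon^{-1/2+o(1)}$ |
| Both, keeping the furthest element | $\asymp\varepsilon^{-1}$ |

The last row holds for every sequence $\{\alpha_n\}$ allowed in Algorithm 1. By Theorem 2, the first and last rows also hold with $\alpha_n\equiv0$, for almost every $x_0$ in an open cone around $E_1$. This answers the question of the introduction.

*Example 2 (Table 2 of [11]).* In that experiment $\alpha_n=0$ and $x_0=-(3,5,9)$. The mapping $S_i$ is the projection onto the unit ball $K_i\subset\mathbb R^3$ centred at the unit vector
$$a_i=(\cos\theta_i\sin2\theta_i,\ \cos\theta_i\cos2\theta_i,\ \sin\theta_i),\qquad\theta_i=\frac{i\pi}{1000},\quad1\le i\le1000 .$$
We have $a_{250}=(1,0,1)/\sqrt2$, $a_{500}=(0,0,1)$ and $\|a_1-(0,1,0)\|<0.01$. These three vectors form a basis in which $-x_0$ has positive coordinates.

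Since $0\in K_i\subset\{v:\langle v,a_i\rangle\ge0\}$, the projection of $x_0$ onto $K=\bigcap_iK_i$ is $p=0$. As $K\subset Q_n$, an iterate different from $0$ lies outside $K$, so Lemma 3 applies. It gives $\langle x_n,x_0\rangle\ge0$. Hence $\langle x_n,a_i\rangle\le-c\|x_n\|$ for one of the three basis vectors, and so $\|g_n\|\ge c\|x_n\|$.

Each $g_n$ is a positive multiple of some $x_n-a_i$, and $x_n\to0$. No $a_i$ is parallel to $x_0$, because this would require both $\sin^2\theta_i=81/115$ and $\cos^22\theta_i=25/34$. The angle condition therefore holds, and Theorem 3 gives $n(\varepsilon)\asymp1/\varepsilon$.

This agrees with the data in [11]. In the six rows of its Table 2, the products of tolerance and iteration count are $7.1$, $8.2$, $8.2$, $9.0$, $9.1$ and $8.9$.
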